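# Exact Privacy of Sketches with Hidden Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy linear sketch becomes more private when its sketching matrix is kept secret. Das and Dasgupta used this effect to build private sparse sketches for $\ell_2$ and $\ell_1$ regression, and asked for tighter accounting. We determine the privacy loss of these sketches exactly. If the columns of a sketch are independent and symmetric, then at every privacy level the worst replacement of a record is by an orthogonal one. The proof uses the Gaussian correlation inequality. If the columns are nonnegative, the worst replacement is by the opposite record, which also gives the exact replace-one privacy of DP-SGD with random allocation. We then prove matching upper and lower bounds on the noise that Hidden CountSketch needs. With $r$ buckets, the previously certified variance can exceed the necessary one by a factor of nearly $r^{1/4}$. For the $\ell_1$ sketch, one hidden sign per record lowers the necessary variance from order $\ln(1/\delta)/\varepsilon^{2}$ to order $\ln(1/\delta)/\varepsilon$.

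## 1 Introduction

Regression models are often fitted to medical or financial records that cannot be published. For features $X\in\mathbb R^{n\times d}$ and responses $y\in\mathbb R^n$, the task is to solve
$$\min_{\beta\in\mathbb R^d}\|X\beta-y\|_p,\qquad p\in\{1,2\}.$$
One way to support such fits under differential privacy (DP) is to publish a short summary $\tilde A=SA+E$ of $A=[X;y]$. Here $S$ is a random matrix with $r$ rows, and $E$ has independent $\mathcal N(0,\sigma^2)$ entries. For least squares, the noise behaves like a ridge penalty $\lambda=r\sigma^2$. Accuracy therefore depends on the smallest $\sigma$ for which the summary is private.

Das and Dasgupta (2025) observed that the solver has no use for $S$, and that discarding it permits less noise. They applied this to CountSketch for $\ell_2$ regression and to a multi-level sketch for $\ell_1$ regression. Their noise levels come from upper bounds on Rényi divergences. They leave open both tighter accounting and lower bounds for sketches with hidden randomness.

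The difficulty comes from replacing a record. When a row $a$ becomes $a'$, both output distributions are Gaussian mixtures, and their divergence depends on two lengths and an angle. For the ordinary Gaussian mechanism the worst choice is $a'=-a$, but a hidden sign makes that replacement invisible. It is not even clear that one choice is worst at every privacy level, and we give a simple sketch for which none is. This leads to our question: *how much noise do sketches with hidden randomness actually need?*

We first give exact formulas. Let rows have norm at most $B$, let $t=B/\sigma$, and let the columns of $S$ be independent copies of a vector $s$. Define
$$L_t(z)=\mathbb E_s\exp\big(t\langle s,z\rangle-t^2\|s\|_2^2/2\big).\tag{1}$$
For independent $Z,Z'\sim\mathcal N(0,I_r)$, the smallest $\delta$ for which the release is $(\varepsilon,\delta)$-DP equals
$$\mathbb E\big(L_t(Z)-e^\varepsilon L_t(Z')\big)_+\ \text{ if $s$ is symmetric},\qquad \mathbb E\big(L_t(Z)-e^\varepsilon L_t(-Z)\big)_+\ \text{ if $s\ge0$}.$$
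The first formula covers CountSketch, its versions with several nonzeros per column, and Rademacher and Gaussian sketches. It says that replacing a record costs exactly the composition of one removal and one addition. The second formula covers the multi-level sketch, and it remains valid for adaptive releases such as DP-SGD.

We then find how far the known noise levels can be lowered. For $\varepsilon\le1$, $\delta\le\varepsilon^2/4$ and every $r$, the smallest private ridge parameter of Hidden CountSketch is
$$\Theta\left(\frac{rB^2}{\ln\big(1+\varepsilon\sqrt{r/\ln(1/\delta)}\big)}+\frac{rB^2\ln(1/\delta)}{\ln^2(1+\sqrt{\varepsilon r})}\right).$$
We also find its leading constant as $r$ grows, and show that the earlier accountant can lose a polynomial factor. Among all hidden sketches with unit columns, we identify one that is the most private at every $\varepsilon$. Finally, we modify the $\ell_1$ sketch so that it keeps its utility guarantee and needs less noise.

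## 2 Related Work

**Private sketches for regression.** CountSketch (Charikar et al., 2004; Clarkson and Woodruff, 2017) and the multi-level sketch of Munteanu et al. (2023) are the sketches privatized by Das and Dasgupta (2025). Privacy from a secret Gaussian projection goes back to Blocki et al. (2012) and Sheffet (2017). Lev et al. (2025; 2026) sharpen its Rényi analysis and combine it with fast transforms. They compare a row with the zero row, whereas we compare two arbitrary rows.

**Privacy amplification.** A secret hash function performs random allocation (Feldman and Shenfeld, 2025), also called balls-and-bins sampling (Chua et al., 2025). Dominating pairs and numerical accountants for it are known when a record is added, removed or zeroed out (Choquette-Choo et al., 2025; Schuchardt and Kalinin, 2026; Feldman and Shenfeld, 2026). In those settings one of the two distributions is a single Gaussian. Group privacy extends such a guarantee to replacement, but it turns $(\varepsilon,\delta)$ into $(2\varepsilon,(1+e^\varepsilon)\delta)$. For symmetric sketches, our result lets these accountants handle replacement with no loss.

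**Worst-case pairs.** We use the framework of dominating pairs of Zhu et al. (2022). Lebeda et al. (2024) show that subsampled mechanisms need not have a worst pair of datasets. For one Poisson-subsampled Gaussian step, opposite records are known to be worst (Lebeda et al., 2024; Schuchardt et al., 2024). Our result for nonnegative sketches extends this to participation that is arbitrarily dependent across steps. Its monotonicity step is in the spirit of Choquette-Choo et al. (2024). We know of no earlier counterpart of the result for symmetric sketches.

**Gaussian inequalities and detection.** Our main tool is Royen's (2014) correlation inequality. The threshold $\sqrt{2\ln r}$ for detecting one shifted coordinate, and the truncation of likelihood ratios near it, are classical (Ingster and Suslina, 2003). Chua et al. (2025) use a test on the largest coordinate to prove privacy lower bounds, and it is one of the three tests we use.

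## 3 Preliminaries

A dataset is a matrix $A\in\mathbb R^{n\times(d+1)}$, with $d\ge1$, whose rows have $\ell_2$ norm at most $B$. We write $A\sim A'$ when one row has been replaced. We use $G$ for a standard normal scalar, $\bar\Phi(x)=\Pr[G>x]$, and $x_+=\max(x,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

For finite measures $P,Q$, let
$$\Delta(P,Q)=\sup_{\mathcal E}\big(P(\mathcal E)-Q(\mathcal E)\big)=\int(dP-dQ)_+ .$$
This quantity is jointly convex, and it does not increase under a common postprocessing.

**Definition 3.1 (Privacy profile).** Let $\mathcal M(A)$ be the output distribution of a mechanism. Its profile at $\varepsilon\in\mathbb R$ is $\sup_{A\sim A'}\Delta(\mathcal M(A),e^\varepsilon\mathcal M(A'))$. The mechanism is $(\varepsilon,\delta)$-DP if this is at most $\delta$. A *worst pair* is a pair $A\sim A'$ that attains the supremum for every real $\varepsilon$.

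**Definition 3.2 (Hidden sketch).** The hidden sketch with column distribution $\pi$ releases only $SA+E$. The columns of $S$ are i.i.d. from $\pi$, and $E$ is an independent matrix of i.i.d. $\mathcal N(0,\sigma^2)$ entries. We denote its profile by $\delta_\pi(\varepsilon)$, and we set $t=B/\sigma$.

A measure on $\mathbb R^r$ is *symmetric* if it is invariant under $s\mapsto-s$. It is *unconditional* if it is invariant under changing the sign of any one coordinate. It is *nonnegative* if it is supported on $[0,\infty)^r$.

Adding noise is a postprocessing, so the profile is nondecreasing in $t$. We write $\sigma_{\min}$ for the smallest noise level that gives $(\varepsilon,\delta)$-DP. We write $\sigma_{\rm AGM}$ for the corresponding level of the Gaussian mechanism with sensitivity one (Balle and Wang, 2018).

We use three published inequalities.

**Lemma 3.3 (Gaussian correlation; Royen, 2014; Latała and Matlak, 2017).** Let $R$ be the standard Gaussian measure on $\mathbb R^N$. If $K,K'$ are closed, convex and symmetric about the origin, then $R(K\cap K')\ge R(K)R(K')$.

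**Lemma 3.4 (Hypercontractivity; Nelson, 1973).** Let $T_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}Z)$. For $p\ge2$, we have $\|T_{1/\sqrt{p-1}}f\|_p\le\|f\|_2$, with norms taken under the standard Gaussian measure.

**Lemma 3.5 (Reverse Chernoff bound; Klein and Young, 2015).** Let $N\sim\mathrm{Bin}(r,q)$. If $q,\xi\in(0,1/2]$ and $\xi^2rq\ge3$, then $\Pr[N\ge(1+\xi)rq]\ge e^{-9\xi^2rq}$.

## 4 Exact Privacy of Hidden Sketches

### 4.1 Symmetric sketches

Comparing two Gaussian mixtures directly is hard, while comparing either one with pure noise is much easier. The next lemma connects the two tasks. Two symmetric signals are easiest to tell apart when they occupy separate coordinates.

**Lemma 4.1 (Decoupling).** Let $\nu,\nu'$ be finite symmetric measures on $\mathbb R^N$. Let $R=\mathcal N(0,I_N)$, $P=\nu*R$ and $P'=\nu'*R$. Then
$$\Delta(P,P')\le\Delta(P\otimes R,\;R\otimes P').$$

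*Proof.* The density of $P$ with respect to $R$ is
$$U(x)=\int e^{\langle v,x\rangle-\|v\|_2^2/2}\,\nu(dv).$$
It is finite, convex and even, and so is the density $V$ of $P'$. Their sublevel sets are therefore closed, convex and symmetric. For every $u>0$, Lemma 3.3 gives
$$R(V\le u<U)=R(V\le u)-R(V\le u,\,U\le u)\le R(V\le u)\,R(U>u).$$
Integrate over $u$. The left side becomes $\mathbb E(U(Z)-V(Z))_+=\Delta(P,P')$, where $Z\sim R$. The right side becomes $\mathbb E(U(Z)-V(Z'))_+$ for an independent copy $Z'$, and this equals $\Delta(P\otimes R,R\otimes P')$. ∎

For a sketch, the product on the right is itself produced by neighbouring datasets, so the bound is attained.

**Theorem 4.2 (Privacy of symmetric sketches).** If $\pi$ is symmetric, then for every $\varepsilon\in\mathbb R$,
$$\delta_\pi(\varepsilon)=\mathbb E\big(L_t(Z)-e^\varepsilon L_t(Z')\big)_+,\tag{2}$$
where $Z,Z'\sim\mathcal N(0,I_r)$ are independent. A worst pair is obtained by replacing the row $Be_1$ with $Be_2$, all other rows being zero.

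*Proof sketch.* The unchanged rows only add independent noise. Lemma 4.1 makes the two differing rows orthogonal. Once they are orthogonal, each length can be raised to $B$ separately by data processing. The full proof is in Appendix A.

Requiring $X$ to have full column rank does not change the profile, since the zero rows can be perturbed by arbitrarily small amounts.

**Corollary 4.3 (Exact Rényi divergence).** If $\pi$ is symmetric, then for every $\alpha>1$,
$$\sup_{A\sim A'}D_\alpha(\tilde A\,\|\,\tilde A')=\frac{\ln\mathbb EL_t(Z)^\alpha+\ln\mathbb EL_t(Z)^{1-\alpha}}{\alpha-1}.$$

The two terms are the divergences for removing and for adding a record, both at the original order $\alpha$. Thus the increase in order caused by Hölder's inequality in Lemma 5.2 of Das and Dasgupta (2025) is unnecessary.

### 4.2 Nonnegative sketches

The multi-level sketch has entries in $\{0,1\}$. Its likelihood ratio increases in each coordinate, and this leads to a different worst pair.

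**Theorem 4.4 (Privacy of nonnegative sketches).** If $\pi$ is nonnegative, then for every $\varepsilon\in\mathbb R$,
$$\delta_\pi(\varepsilon)=\mathbb E\big(L_t(Z)-e^\varepsilon L_t(-Z)\big)_+ .$$
A worst pair is obtained by replacing the row $Be_1$ with $-Be_1$, all other rows being zero.

Both theorems extend to rows that are released one at a time. An *adaptive release* has the form
$$\tilde A_j=\sum_{i=1}^nS_{ji}\,f_j(A_i;\tilde A_1,\dots,\tilde A_{j-1})+E_j,\qquad j=1,\dots,r,$$
where the $f_j$ are measurable functions whose values have norm at most $B$.

**Theorem 4.5 (Adaptive releases).** If $\pi$ is unconditional or nonnegative, then the largest profile over all choices of $f_1,\dots,f_r$ equals $\delta_\pi(\varepsilon)$.

Taking $f_j$ to be a clipped gradient gives DP-SGD with all iterates released. Theorems 4.4 and 4.5 determine its worst-case replace-one privacy whenever records choose their steps independently of one another. This includes $k$-out-of-$r$ random allocation, and one allocation reused over several epochs.

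### 4.3 A sketch with no worst pair

A hidden sign cancels the first-order term of the privacy loss because it makes $\mathbb Es=0$. This cancellation alone does not give Theorem 4.2.

**Proposition 4.6.** Let $r=1$, and let $s$ equal $2$ with probability $1/3$ and $-1$ otherwise. Then $\mathbb Es=0$, but for every $\sigma>0$ the hidden sketch has no worst pair.

The proofs for this section are in Appendix A.

## 5 Optimal Noise for Hidden Sketches

Throughout this section, $\Lambda=\ln(1/\delta)$. The proofs are in Appendix B.

### 5.1 $\ell_2$ Regression

Hidden CountSketch has $\pi$ uniform on $\{\pm e_1,\dots,\pm e_r\}$. Its profile is (2) with
$$L_t(z)=\frac1r\sum_{j=1}^r\ell(z_j),\qquad \ell(x)=e^{-t^2/2}\cosh(tx).$$

**Calibration of the noise.** Formula (2) can be written as
$$\int_0^\infty\Pr[L_t(Z)>u]\;\Pr[L_t(Z)\le e^{-\varepsilon}u]\,du.$$
It involves only the distribution of an average of $r$ i.i.d. scalars, so one-dimensional convolution and bisection in $t$ suffice for calibration. The next theorem gives the order of the result.

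**Theorem 5.1 (Noise of Hidden CountSketch).** Let $r\ge1$, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon^2/4$. Define
$$w_1=\ln\big(1+\varepsilon\sqrt{r/\Lambda}\big),\qquad w_2=\ln\big(1+\sqrt{\varepsilon r}\big).$$
Then
$$c\max\Big\{\frac1{w_1},\frac{\Lambda}{w_2^2}\Big\}\le\frac{\sigma_{\min}^2}{B^2}\le\max\Big\{\frac{20}{w_1},\frac{400\Lambda}{w_2^2}\Big\}.$$

The term with $w_1$ protects against an observer who pools weak evidence from many buckets. The term with $w_2$ protects against a single unusually large bucket. For fixed $\varepsilon$ and large $r$, the largest bucket decides the noise level, and we obtain the exact constant.

**Theorem 5.2 (Large sketches).** Fix $\varepsilon>0$, and let $z=\bar\Phi^{-1}(\delta)$. As $r\to\infty$, uniformly in $\delta\in(0,1/2]$, Hidden CountSketch satisfies
$$\frac{B}{\sigma_{\min}}=\sqrt{2\ln r+z^2}-z+o(1).$$

For fixed $\varepsilon$ and $\delta$, the necessary noise therefore tends to zero as $r$ grows. The previously certified noise does not.

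**Proposition 5.3 (Limit of the Rényi accountant).** Let $0<\varepsilon\le1$ and $0<\delta\le\varepsilon^2/4$. For every $r$, any noise level certified by Theorem 5.3 of Das and Dasgupta (2025) satisfies $\sigma^2\ge cB^2/\sqrt\varepsilon$.

For example, take $\varepsilon=r^{-1/2}$ and $\delta=r^{-2}$. Their ridge parameter is then $\Omega(B^2r^{5/4})$, while the smallest private one is $\Theta(B^2r\sqrt{\ln r})$. The gap comes from their use of the arithmetic–geometric mean inequality. The proof of their utility bound works for any $\sigma$, so it applies unchanged with the smaller ridge.

Theorem 4.2 also shows what can be gained by changing the sketch. Call the hidden sketch *spherical* if $\pi$ is uniform on the unit sphere.

**Corollary 5.4 (The most private sketch).** Let $S$ be any random $r\times n$ matrix with unit columns, not necessarily independent. At every $\sigma$ and $\varepsilon$, the profile of $SA+E$ is at least that of the spherical sketch. For fixed $\varepsilon>0$ and $\delta\in(0,1)$, the spherical sketch satisfies
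$$r\sigma_{\min}^2=(1+o(1))\,B^2\sigma_{\rm AGM}\sqrt r\qquad(r\to\infty).$$

### 5.2 $\ell_1$ Regression

The multi-level sketch consists of $J$ independent levels. At level $\kappa$, a record is kept with probability $p_\kappa$ and added to a uniformly chosen one of $N_\kappa$ buckets. The first level has $p_1=1$. Theorem 4.4 gives the exact profile of its hidden version, which is Algorithm 4 of Das and Dasgupta (2025).

Negating a row of $A$ does not change $\|X\beta-y\|_1$. We can therefore give each record one secret sign before sketching.

> **Algorithm 1: Signed hidden multi-level sketch**
>
> **Require:** $A$ with row norms at most $B$, level parameters $(N_\kappa,p_\kappa)$, privacy parameters $(\varepsilon,\delta)$.
>
> **Ensure:** Private weighted sketch $(\tilde A,w)$.
>
> 1. Draw the multi-level matrix $S$ and its fixed bucket weights $w$.
> 2. Draw a diagonal matrix $D$ of $n$ independent uniform signs.
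> 3. Choose the smallest $\sigma$ for which (2), with the column distribution of $SD$, is at most $\delta$.
> 4. Output $\tilde A=SDA+E$ and $w$, and erase $S$ and $D$.

Conditional on $D$, this is the original sketch applied to a dataset with the same objective. The utility bound in Theorem 5.8 of Das and Dasgupta (2025) thus holds with the new $\sigma$. The shared sign makes the levels dependent, so their privacy losses can no longer be added. Theorem 4.2 still applies, because it needs only the symmetry of the whole column.

**Theorem 5.5 (Privacy of Algorithm 1).** At every $\sigma$ and $\varepsilon$, the profile of the signed sketch is at most that of the unsigned sketch. Moreover, let $0<\varepsilon\le1$, $0<\delta\le\varepsilon^2/4$ and $\chi=\sum_\kappa p_\kappa^2/N_\kappa$. The unsigned sketch satisfies
$$\frac{\sigma_{\min}^2}{B^2}\ge\frac{c\Lambda}{N_1\varepsilon^2},$$
and the signed sketch satisfies
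$$\frac{c\Lambda}{N_1\varepsilon}\le\frac{\sigma_{\min}^2}{B^2}\le\Lambda\max\Big\{J,\ \frac{11\sqrt{\chi+\chi^2}}{\varepsilon}\Big\}.$$

For fixed level parameters, the signed sketch needs variance $\Theta(B^2\Lambda/\varepsilon)$. No analysis of the unsigned sketch can go below order $B^2\Lambda/\varepsilon^2$.

## 6 Results and Discussion

The table compares ridge parameters for fixed $\varepsilon\le1$ and $\delta\le\varepsilon^2/4$ as $r\to\infty$. All entries are analytical; we report no experiments.

| Sketch with Gaussian noise | Ridge parameter $\lambda/B^2$ |
|---|---|
| Public CountSketch | $4\sigma_{\rm AGM}^2\,r$ |
| Hidden CountSketch, earlier accountant | at least $cr/\sqrt\varepsilon$ |
| Hidden CountSketch, exact accounting | $(1+o(1))\,r/(2\ln r)$ |
| Best hidden sketch with unit columns | $(1+o(1))\,\sigma_{\rm AGM}\sqrt r$ |

**Comparison with dense sketches.** Since $\ln(1+x)\le x$, Theorem 5.1 implies $\lambda\ge cB^2(\sqrt{r\Lambda}+\Lambda)/\varepsilon$ for Hidden CountSketch. This is the order achieved by the Gaussian projection of Sheffet (2017). Hidden CountSketch attains it when $r\le1/\varepsilon$. Its smaller ridge in the experiments of Das and Dasgupta (2025) is therefore a constant-factor advantage, and under any accounting that advantage reverses as $r$ grows.

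## 7 Conclusion

We determined the exact replace-one privacy of symmetric and of nonnegative hidden sketches with Gaussian noise. This settles the accounting for both hidden sketches of Das and Dasgupta, and gives lower bounds that no further analysis can improve. Our exact formulas require independent columns and Gaussian noise. Worst pairs for sketches with dependent columns, such as balanced hashing, and for other noise distributions remain open.

## A Proofs for Section 4

We rescale so that $\sigma=1$ and $B=t$. Let $\pi$ be a finite measure on $\mathbb R^r$, and let $\mathbf a=(a_1,\dots,a_r)$ be vectors in $\mathbb R^{d+1}$. Write $P_{\pi,\mathbf a}$ for the distribution of the matrix with rows $s_ja_j+E_j$, integrated over $s$ against $\pi$. The next lemma allows two different measures, because the adaptive case needs this.

**Lemma A.1.** Let $\pi,\pi'$ be finite measures. Consider $\Delta(P_{\pi,\mathbf a},P_{\pi',\mathbf a'})$ over all $\mathbf a,\mathbf a'$ whose vectors have norm at most $t$.

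1. If $\pi,\pi'$ are symmetric, the maximum is attained at $a_j=te_1$ and $a_j'=te_2$ for all $j$.
2. If $\pi,\pi'$ are nonnegative, the maximum is attained at $a_j=te_1$ and $a_j'=-te_1$ for all $j$.

*Proof.* Write $a_j=\tau_ju_j$ and $a_j'=\tau_j'u_j'$, with unit vectors $u_j,u_j'$ and $\tau_j,\tau_j'\in[0,t]$. Let $R=\mathcal N(0,I_r)$. Let $Q_\tau$ be the mixture of $\mathcal N((\tau_js_j)_j,I_r)$ against $\pi$. Its density with respect to $R$ is
$$F_\tau(z)=\int\exp\Big(\sum_j\big(\tau_js_jz_j-\tau_j^2s_j^2/2\big)\Big)\pi(ds).$$
Define $Q'_{\tau'}$ and $F'_{\tau'}$ in the same way from $\pi'$. Taking densities with respect to the distribution of $E$ gives
$$\Delta(P_{\pi,\mathbf a},P_{\pi',\mathbf a'})=\mathbb E\big(F_\tau(W)-F'_{\tau'}(W')\big)_+=\int_0^\infty\Pr\big[F'_{\tau'}(W')\le u<F_\tau(W)\big]\,du,\tag{3}$$
where $W_j=\langle u_j,E_j\rangle$ and $W_j'=\langle u_j',E_j\rangle$. The pairs $(W_j,W_j')$ are independent across $j$ and have standard normal marginals.

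*Symmetric case.* Both measures are symmetric Gaussian mixtures on $\mathbb R^{r(d+1)}$. By Lemma 4.1, making $W$ and $W'$ independent does not decrease (3). Hence (3) is at most $\Delta(Q_\tau\otimes R,R\otimes Q'_{\tau'})$.

To raise the lengths, we use the shrinking map from the proof of Lemma 5.2 of Das and Dasgupta (2025), one coordinate at a time. Let $\mathbf t=(t,\dots,t)$ and let $G_1,\dots,G_r$ be fresh standard normals. The map
$$z_j\mapsto(\tau_j/t)z_j+\sqrt{1-\tau_j^2/t^2}\,G_j$$
fixes $R$ and sends $Q_{\mathbf t}$ to $Q_\tau$. Apply it to the first factor, and apply the corresponding map for $\tau'$ to the second factor. Data processing bounds (3) by $\Delta(Q_{\mathbf t}\otimes R,R\otimes Q'_{\mathbf t})$. This is the value of (3) at $a_j=te_1$, $a_j'=te_2$.

*Nonnegative case.* Now $F_\tau$ and $F'_{\tau'}$ are nondecreasing in every coordinate. Fix $u$ and all pairs except $(W_j,W_j')$. The event in (3) then asks that $W_j$ lie in an upper half-line and $W_j'$ in a lower half-line, either of which may be empty or all of $\mathbb R$. Its probability is at most the smaller of the two marginal probabilities. Equality holds when $W_j'=-W_j$, because the two events are then nested.

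Making this change for $j=1,\dots,r$ in turn bounds (3) by
$$\mathbb E\big(F_\tau(Z)-F'_{\tau'}(-Z)\big)_+=Q_\tau(\mathcal U)-Q'_{-\tau'}(\mathcal U),\qquad\mathcal U=\{z:F_\tau(z)>F'_{\tau'}(-z)\}.$$
The set $\mathcal U$ is closed under increasing any coordinate. Since $s\ge0$, we have $Q_\tau(\mathcal U)\le Q_{\mathbf t}(\mathcal U)$ and $Q'_{-\tau'}(\mathcal U)\ge Q'_{-\mathbf t}(\mathcal U)$. Thus (3) is at most $\Delta(Q_{\mathbf t},Q'_{-\mathbf t})$, which is its value at $a_j=te_1$, $a_j'=-te_1$. ∎

**Proof of Theorems 4.2 and 4.4.** Let the datasets differ in row $i$, with values $a$ and $a'$. The contribution of the other rows is independent of column $i$ and of $E$, and it has the same distribution under both datasets. Adding it is a common postprocessing, so we may take the other rows to be zero. Apply Lemma A.1 with $\pi'=e^\varepsilon\pi$, $a_j=a$ and $a_j'=a'$. The maximizers in the lemma come from the stated datasets, and (3) evaluates to the stated formulas. ∎

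**Proof of Corollary 4.3.** For $x\ge0$ and $\alpha>1$, we have $x^\alpha=\alpha(\alpha-1)\int_0^\infty(x-\gamma)_+\gamma^{\alpha-2}d\gamma$. Hence, for distributions with positive densities,
$$e^{(\alpha-1)D_\alpha(P\|Q)}=\alpha(\alpha-1)\int_0^\infty\Delta(P,\gamma Q)\,\gamma^{\alpha-2}\,d\gamma.\tag{4}$$
A worst pair therefore maximizes $D_\alpha$. For the pair in Theorem 4.2, the left side is $\mathbb E[L_t(Z)^\alpha L_t(Z')^{1-\alpha}]$, which factors by independence. ∎

**Proof of Theorem 4.5.** Choosing $f_j(a;\cdot)=a$ attains $\delta_\pi$, so only the upper bound needs proof. By joint convexity, we may condition on the columns of all unchanged records. Their contribution to row $j$ is then a fixed function of the earlier output rows. Subtracting these contributions in order is a bijection of the output, and it is the same bijection under both datasets. What remains is
$$Y_j=s_ja_j(Y_{<j})+E_j\qquad\text{or}\qquad Y_j=s_ja_j'(Y_{<j})+E_j,$$
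for functions $a_j,a_j'$ of norm at most $t$.

We show by induction on $r$ that the maximizers in Lemma A.1 remain optimal among such adaptive choices. The induction covers all finite $\pi,\pi'$ that are both unconditional or both nonnegative. For $r=1$ there is no adaptivity.

For $r>1$, let $\varphi$ be the standard Gaussian density on $\mathbb R^{d+1}$. For a value $y$ of the first row, define
$$\pi_y(\mathcal B)=\int\mathbf 1\{(s_2,\dots,s_r)\in\mathcal B\}\,\varphi(y-s_1a_1)\,\pi(ds),$$
and define $\pi_y'$ from $\pi'$ and $a_1'$. These measures are again both unconditional or both nonnegative. The value of $\Delta$ is the integral over $y$ of its value for the remaining rows, with mixing measures $\pi_y,\pi_y'$.

By induction, each integrand is maximized by the vectors in Lemma A.1, which do not depend on $y$. After substituting them, all $r$ vectors are nonadaptive, and Lemma A.1 completes the induction. Finally, take $\pi'=e^\varepsilon\pi$. ∎

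**Proof of Proposition 4.6.** Suppose a worst pair exists, with differing rows $a,a'$. As before, we may take the other rows to be zero. By (4), this pair maximizes
$$I_\alpha(a,a')=\mathbb E\big[U_a(E)^\alpha U_{a'}(E)^{1-\alpha}\big]$$
for every $\alpha>1$, where $U_a$ is the density of the output with respect to pure noise.

Let $h_a(x)=\max\{2\langle a,x\rangle,-\langle a,x\rangle\}\ge0$. The function $\ln U_a-h_a$ is bounded. Substituting $E=\alpha x$ and using Laplace's method gives
$$\lim_{\alpha\to\infty}\alpha^{-2}\ln I_\alpha(a,a')=\max_x\big(h_a(x)-h_{a'}(x)-\|x\|_2^2/2\big)\le2t^2 .$$
Equality holds exactly when $\|a\|_2=t$ and $h_{a'}(2a)=0$, and the latter means $a'\perp a$. Every such pair is a postprocessing of $(te_1,te_2)$, by a rotation and the shrinking map. So $(te_1,te_2)$ is also a worst pair.

Now let both rows have length $t$ and inner product $\rho t^2$. The Hermite expansion gives
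$$\frac{dI_\alpha}{d\rho}\Big|_{\rho=0}=\mathbb E\big[G\,L_t(G)^\alpha\big]\cdot\mathbb E\big[G\,L_t(G)^{1-\alpha}\big],\qquad L_t(z)=\tfrac13e^{2tz-2t^2}+\tfrac23e^{-tz-t^2/2}.$$
By Laplace's method, the Gaussian measure reweighted by $L_t^\alpha$ has mean $(2t+o(1))\alpha$. The measure reweighted by $L_t^{1-\alpha}$ has mean tending to the unique minimizer of $L_t$, which is $t/2$. Both factors are therefore positive for large $\alpha$. So $\rho=0$ does not maximize $I_\alpha$, a contradiction. ∎

## B Proofs for Section 5

Write $\gamma=e^\varepsilon$, $L=L_t(Z)$ and $L'=L_t(Z')$. We begin with three estimates.

**Moments.** Gaussian integration in (1) gives $T_\rho L_u=L_{\rho u}$ and $\mathbb EL_u(Z)^2=\mathbb Ee^{u^2\langle s,s'\rangle}$, for independent $s,s'\sim\pi$. For symmetric $\pi$ and $p\ge2$, Lemma 3.4 then yields
$$\|L-1\|_p^2\le\mathbb E\cosh\big((p-1)t^2\langle s,s'\rangle\big)-1.\tag{5}$$

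**The largest bucket.** For Hidden CountSketch, $\mathbb E[\ell(G)\mathbf 1\{|G|>x\}]=\Pr[|t+G|>x]$. Restricting (2) to the event $\max_j|Z_j|>x$ gives
$$\delta_\pi(\varepsilon)\ge\Pr[|t+G|>x]-\gamma r\Pr[|G|>x].\tag{6}$$

**A threshold test.** For $u>0$, define
$$q(u)=\Pr[|G|>\max(1,u)],\qquad p(u)=\Pr[|u+G|>\max(1,u)].$$
For $u\le1$, we have $p'(u)=\sqrt{2/\pi}\,e^{-(1+u^2)/2}\sinh u\ge2u/7$. For $u\ge1$, we have $p(u)\ge1/2$ and $q(u)\le\min(0.32,e^{-u^2/2})$. Consequently,
$$p(u)-q(u)\ge\frac{\min(u^2,1)}7,\qquad\frac{p(u)-q(u)}{\sqrt{q(u)}}\ge\frac{e^{u^2/4}-1}7.\tag{7}$$

**Proof of Theorem 5.1, upper bound.** Note that $\Lambda>1$, so $w_1\le w_2$. Assume $t^2\le w_1/20$ and $t\sqrt\Lambda\le w_2/20$. Set
$$x=t+2\sqrt\Lambda,\qquad M=\cosh(tx)-1,\qquad v=\cosh(3t^2)-1,\qquad\eta=\frac{3\Lambda}{\varepsilon r}.$$
For $y\ge0$, we have $\cosh y-1\le(e^y-1)^2/2$ and $(1+y)^{3/20}-1\le3y/20$. Together with $3t^2\le3w_1/20$, $tx\le3w_2/20$ and $w_2^2\le\varepsilon r$, these give
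$$v\le\frac9{800}\cdot\frac{\varepsilon^2r}{\Lambda},\qquad M\le\frac{9}{800}\,\varepsilon r,\qquad t^2\le\frac{\varepsilon r}{400\Lambda}.\tag{8}$$

Let $V=\ell(G)-1$ and $\hat V=\min(V,M)$. Then $\mathbb EV=0$, $\mathbb E\hat V\le0$ and $|\hat V|\le|V|$. By (5) in dimension one, $\|V\|_4^2\le v$. Truncation has an effect only when $|G|>x$, so
$$\mathbb E(V-\hat V)\le\Pr[|t+G|>x]\le\Pr[|G|>2\sqrt\Lambda]\le\delta^2.$$

The ratio $(\cosh y-1)/y^2$ increases with $|y|$, so $\hat V\le MG^2/x^2$. By (8), this implies $\eta\hat V\le G^2/8$. Using $e^y\le1+y+y^2e^{y_+}/2$ and the Cauchy–Schwarz inequality,
$$\mathbb Ee^{\eta\hat V}\le1+\frac{\eta^2}2\|V\|_4^2\big(\mathbb Ee^{G^2/4}\big)^{1/2}\le1+\eta^2v.$$
In the other direction, $-V\le t^2/2$, and (8) gives $\eta\gamma t^2/2\le\ln2$. Since $\gamma^2<8$, the same expansion gives
$$\mathbb Ee^{-\eta\gamma V}\le1+8\eta^2v.$$

Let $V_j,\hat V_j$ be the copies formed from $Z_j$, and let $V_j'$ be the copy formed from $Z_j'$. Since $\gamma-1\ge\varepsilon$,
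$$L-\gamma L'\le\frac1r\sum_j(V_j-\hat V_j)+\Big(\frac1r\sum_j(\hat V_j-\gamma V_j')-\varepsilon\Big).$$
As $\eta r\ge1$, we have $y_+\le e^{\eta ry}$ for all real $y$. Therefore
$$\delta_\pi(\varepsilon)\le\delta^2+\exp\big(-\eta r\varepsilon+9r\eta^2v\big)\le\delta^2+e^{-3\Lambda+\Lambda}\le\delta.\qquad∎$$

**Proof of Theorem 5.1, lower bound.** Suppose the sketch is $(\varepsilon,\delta)$-DP at $t$, and hence at every smaller value. We must show that $t^2\le Cw_1$ and $t\sqrt\Lambda\le Cw_2$.

Taking $x=t$ in (6) gives $1/4\le e\,r\,e^{-t^2/2}$, so
$$t^2\le2\ln(11r).\tag{9}$$
Let $\Lambda_0$ be a sufficiently large absolute constant. If $\Lambda\le\Lambda_0$, then $\varepsilon\ge2e^{-\Lambda_0/2}$. In that case $w_2\ge w_1\ge c\ln(11r)$, and (9) gives both claims. From now on, assume $\Lambda>\Lambda_0$.

For any statistic $T$ of $Z$, Jensen's inequality applied to (2) gives $\delta\ge\mathbb E(\mathbb E[L\mid T]-\gamma)_+$. Since $\gamma\le1+2\varepsilon$,
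$$\Pr\big[\mathbb E[L\mid T]\ge1+3\varepsilon\big]\le\delta/\varepsilon<e^{-\Lambda/2}.\tag{10}$$
We apply this to two statistics.

*One bucket.* Let $z_0=\sqrt{\Lambda/2}$, and work at the value $t_1=\min(t,z_0/2)$. We have $\mathbb E[L\mid Z_1]=1+(\ell(Z_1)-1)/r$ and $\Pr[|G|\ge z_0]\ge e^{-\Lambda/2}$. So (10) forces $\ell(z_0)\le1+3\varepsilon r$.

Put $y=t_1z_0/2$, so that $y\ge\max(t_1,t_1^2)$. Then
$$\ln\cosh(2y)-\ln\cosh y\ge y\tanh y\ge\tfrac34\min(y,y^2)\ge t_1^2/2 .$$
It follows that $\cosh y\le\ell(z_0)\le1+3\varepsilon r$. Since $\operatorname{arccosh}(1+3b^2)\le4\ln(1+b)$ for $b\ge0$, we obtain
$$\min(t,z_0/2)\cdot z_0\le8w_2.\tag{11}$$

*Many buckets.* Work at any value $u\le t$, and write $p=p(u)$ and $q=q(u)$. Let $N$ count the indices with $|Z_j|>\max(1,u)$. Then $N\sim\mathrm{Bin}(r,q)$, and
$$\mathbb E[L\mid N]=\frac1r\Big(N\frac pq+(r-N)\frac{1-p}{1-q}\Big)=1+\frac{(p-q)(N-rq)}{rq(1-q)} .$$
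If $rq\ge\Lambda$, Lemma 3.5 shows that $N-rq\ge\sqrt{rq\Lambda/20}$ with probability at least $e^{-9\Lambda/20}$. By (10),
$$rq(u)\ge\Lambda\quad\text{implies}\quad\frac{p(u)-q(u)}{\sqrt{q(u)}}\le14\,\varepsilon\sqrt{r/\Lambda}.\tag{12}$$

We now prove $t^2\le Cw_1$ in three cases.

1. Suppose $rq(t)\ge\Lambda$. Then (7) and (12) give $e^{t^2/4}-1\le98\,\varepsilon\sqrt{r/\Lambda}$, and hence $t^2\le Cw_1$.

2. Suppose $rq(t)<\Lambda$ and $r\le\Lambda^2$. Then $w_2\le\ln(1+\Lambda)$, so (11) forces $t\le1$. Hence $q(t)>1/4$ and $r<4\Lambda$. Using (11) again,
$$t^2\le128\,\varepsilon r/\Lambda\le256\,\varepsilon\sqrt{r/\Lambda}\le Cw_1.$$

3. Suppose $rq(t)<\Lambda$ and $r>\Lambda^2$. Since $rq(1)>\Lambda$, some $u\in[1,t]$ has $rq(u)=\Lambda$. At this $u$, (7) and (12) give $\varepsilon\ge1/98$. Then $w_1\ge\ln(1+r^{1/4}/98)\ge c\ln(11r)$, and (9) gives $t^2\le Cw_1$.

Finally, if $t\le z_0/2$, then (11) gives $tz_0\le8w_2$. Otherwise, $tz_0\le2t^2\le Cw_1\le Cw_2$. In both cases $t\sqrt\Lambda\le Cw_2$. ∎

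**Proof of Theorem 5.2.** Let $h=\sqrt{2\ln r+z^2}$ and fix $\eta\in(0,1)$. Every error term below is controlled by $h\ge\sqrt{2\ln r}$, so it is uniform in $\delta$.

The function $\bar\Phi(x)e^{x^2/2}$ is decreasing, and $\bar\Phi$ is log-concave. With $c_\eta=1-2\bar\Phi(\eta)>0$, these facts and $z\ge0$ give
$$\bar\Phi(x)\le\delta e^{-(x^2-z^2)/2}\ \ (x\ge z),\qquad\bar\Phi(z-\eta)\ge(1+c_\eta)\delta,\qquad\bar\Phi(z+\eta)\le(1-c_\eta)\delta .$$

First let $t=h-z+2\eta$. Taking $x=h+\eta$ in (6) gives
$$\delta_\pi(\varepsilon)\ge(1+c_\eta)\delta-2\gamma\delta e^{-\eta h},$$
which exceeds $\delta$ for large $r$.

Next let $t=h-z-2\eta$. We may assume $t>0$, since otherwise $B/\sigma_{\min}\ge t$ holds trivially. Put $x=h-\eta$ and $\hat\ell(y)=\ell(y)\mathbf 1\{|y|\le x\}$. The mass removed by truncation is
$$b=1-\mathbb E\hat\ell(G)=\bar\Phi(z+\eta)+\bar\Phi(x+t)\le(1-c_\eta)\delta+\delta e^{-\eta x/2}.$$
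Also $0\le\hat\ell\le M$, where $M=e^{tx-t^2/2}=re^{-\eta(h+z)}$.

Let $\hat L,\hat L'$ be the averages of $\hat\ell$ over the coordinates of $Z,Z'$. Since $L'\ge\hat L'$, formula (2) is at most $b+\mathbb E(\hat L-\gamma\hat L')_+$. By convexity, for every real $u$,
$$\mathbb Ee^{u\hat\ell(G)/M}\le\exp\big((1-b)(e^u-1)/M\big).$$
Since $\gamma>1$, we can fix $u>0$ with $e^u+e^{-\gamma u}<2$. For large $r$, we have $ur/M\ge1$ and $b\le1/2$. Hence, for some $c_\varepsilon>0$,
$$\mathbb E(\hat L-\gamma\hat L')_+\le\mathbb Ee^{(ur/M)(\hat L-\gamma\hat L')}\le\exp\big(-c_\varepsilon e^{\eta h}\big).$$
This is $o(\delta)$, because $\delta\ge\bar\Phi(h)\ge e^{-h^2}$ for large $h$. So the sketch is private at this $t$ for large $r$. Since $\eta$ was arbitrary, the theorem follows. ∎

**Proof of Proposition 5.3.** The accountant minimizes, over $\alpha>1$ and integers $m>\alpha$, the quantity
$$\frac1{\alpha-1}\Big[\frac\alpha m\ln\mathbb EL^m+\frac{r(m-\alpha)}m\ln\mathbb E\,\ell(G)^{-\frac{m(\alpha-1)}{(m-\alpha)r}}\Big]+\ln\frac{\alpha-1}\alpha-\frac{\ln(\alpha\delta)}{\alpha-1}.$$
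Let $k(t)=-\mathbb E\ln\ell(G)$. By Jensen's inequality, the first of the three summands is at least $k(t)$, whatever the value of $r$. The other two sum to
$$\ln(1-\delta)+\frac\alpha{\alpha-1}\mathrm{KL}\big(\mathrm{Ber}(1/\alpha)\,\|\,\mathrm{Ber}(\delta)\big)\ge\ln(1-\delta).$$
A certified $t$ therefore satisfies $k(t)\le\varepsilon-\ln(1-\delta)\le2\varepsilon$.

Since $\ln\cosh y\le|y|$, we have $k(t)\ge t^2/2-t$, and so $t\le4$. Moreover, $k(t)$ is the KL divergence between $\mathcal N(0,1)$ and $\frac12\mathcal N(t,1)+\frac12\mathcal N(-t,1)$. Pinsker's inequality and (7) give $k(t)\ge\frac2{49}\min(t^4,1)$. Together these imply $t^4\le C\varepsilon$. ∎

**Proof of Corollary 5.4.** Use the two datasets from Theorem 4.2, and multiply the release on the left by an independent uniformly random orthogonal matrix. This makes the one relevant column of $S$ uniform on the sphere. The noise keeps its distribution and remains independent of that column. The resulting pair of outputs is that of the worst pair for the spherical sketch, so data processing gives the first claim.

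For the second claim, fix $\mu>0$ and let $t^2=\mu\sqrt r$. For the spherical sketch, $L_t(z)$ depends only on $\|z\|_2$. The squared norms of the first two columns of $\tilde A/\sigma$ are therefore sufficient for the worst pair. They are independent. The column containing the record has squared norm distributed as $\chi^2_{r-1}+(t+G)^2$, and the other as $\chi^2_r$.

By the local central limit theorem, $(\chi^2_{r-1}-r)/\sqrt{2r}$ converges to $\mathcal N(0,1)$ in total variation. The independent term $(t+G)^2/\sqrt{2r}$ converges in probability to $\mu/\sqrt2$. So the two standardized distributions converge in total variation to $\mathcal N(\mu e_1/\sqrt2,I_2)$ and $\mathcal N(\mu e_2/\sqrt2,I_2)$.

These means are at distance $\mu$. The limiting profile is strictly increasing in $\mu$ and equals $\delta$ at $\mu=1/\sigma_{\rm AGM}$. Since $r\sigma^2=B^2\sqrt r/\mu$, the claim follows from monotonicity in $t$. ∎

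**Proof of Theorem 5.5.** By Theorem 4.2, the signed sketch has a worst pair in which each dataset has one nonzero row. On such a dataset, its output is distributed as the unsigned output multiplied by one uniform sign. Data processing proves the comparison of the profiles.

For the lower bounds, take a dataset whose only nonzero row is $a$. Sum the buckets of the first level and divide by $\sqrt{N_1}$.

For the signed sketch, the result is a Hidden CountSketch with one bucket and row bound $B/\sqrt{N_1}$. Theorem 5.1 with $r=1$ gives $\sigma^2\ge cB^2\Lambda/(N_1\varepsilon)$.

For the unsigned sketch, the result has distribution $\mathcal N(a/\sqrt{N_1},\sigma^2I)$. Compare $a=Be_1$ with $a=-Be_1$, and put $\mu=2t/\sqrt{N_1}$. The privacy loss is distributed as $\mu G+\mu^2/2$, so
$$\delta\ge\mathbb E\big(1-e^{\varepsilon-\mu G-\mu^2/2}\big)_+\ge(1-e^{-\varepsilon})\,\bar\Phi(2\varepsilon/\mu).$$
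Since $1-e^{-\varepsilon}\ge0.63\,\varepsilon\ge1.26\sqrt\delta$, we get $\bar\Phi(2\varepsilon/\mu)\le0.8\sqrt\delta\le0.4$. Hence $2\varepsilon/\mu\ge c\sqrt\Lambda$, which is the stated bound.

For the upper bound, let $s,s'$ be independent signed columns. Then $|\langle s,s'\rangle|$ is a sum of $J$ independent Bernoulli variables with means $p_\kappa^2/N_\kappa$. Thus
$$|\langle s,s'\rangle|\le J,\qquad\mathbb E\langle s,s'\rangle^2\le\chi+\chi^2.$$
Take $p=1+\Lambda$. At the stated noise level, $\Lambda t^2J\le1$. Since $\cosh y-1\le y^2$ for $|y|\le1$, estimate (5) gives
$$\|L-1\|_p\le\Lambda t^2\sqrt{\chi+\chi^2}\le\varepsilon/11 .$$
Let $W=(L-1)-\gamma(L'-1)$. Then $\|W\|_p\le4\varepsilon/11\le\varepsilon/e$. By Theorem 4.2,
$$\delta_\pi(\varepsilon)\le\mathbb E(W-\varepsilon)_+\le\varepsilon\big(\|W\|_p/\varepsilon\big)^p\le e^{-p}\le\delta.\qquad∎$$
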